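# On the Correlation of Monotone Boolean Functions with the Majority Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amano and Maruoka proved that no fair monotone Boolean function is less correlated with the majority function than a single variable. They asked whether this bound can be multiplied, up to a constant, by the average sensitivity $s(f)$. We prove two exact theorems that show how far it can be improved.

Let $n$ be odd and let $\varepsilon_n\sim\sqrt{2/(\pi n)}$ be the correlation of one variable with majority. Our first result is that the correlation of any monotone function $f$ with majority is at least the probability that $f$ changes value when each bit is flipped with probability $\varepsilon_n$. Single variables give equality. The flips need only be exchangeable, and a version holds for every threshold above $n/2$. As a consequence, for every $n$, the single variables are the only fair monotone functions farthest from majority.

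Our second result determines, for every odd $n$ and every possible distance from majority, the maximum average sensitivity of a fair monotone function at that distance. It shows that the least ratio of correlation to average sensitivity is $(1+o(1))/\sqrt{n\ln n}$. For odd $n$ we also find the order of this ratio under every bound on the ratio of the second moment of the sensitivity to its mean.

*Key words:* monotone Boolean functions, majority function, noise sensitivity, correlation inequalities, Kruskal-Katona theorem

## 1 Introduction

Let $x$ be uniform on $\{0,1\}^n$. The *correlation* of two Boolean functions is $\mathrm{cor}(f,h)=1-2\Pr[f(x)\ne h(x)]$, and $f$ is *fair* if $\Pr[f(x)=1]=1/2$. The *sensitivity* $s(f,x)$ counts the neighbors of $x$ at which $f$ differs from $f(x)$. Its mean $s(f)$ is the *average sensitivity*. The *noise sensitivity* $\mathrm{NS}_\delta(f)$ is the probability that $f$ changes value when the bits of $x$ are flipped independently with probability $\delta$.

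Weak learning of monotone functions relies on the fact that the majority function $\mathrm{MAJ}_n$ is correlated with every fair monotone target. Blum, Burch and Langford [4] proved a bound of $\Omega(1/\sqrt n)$. Amano and Maruoka [1] obtained the exact bound

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ \ge\ \varepsilon_n:=\mathrm{cor}(x_1,\mathrm{MAJ}_n)=2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}, \tag{1}$$

and Amano and Tarui [2] extended it to other thresholds and densities. Two questions about (1) are raised in [1]. Do only single variables attain it? Can the right side be replaced by $\Omega(s(f)/\sqrt n)$?

The second question was meant as a step toward an optimal weak learner, which O'Donnell and Wimmer [13] later obtained through a KKL theorem on slices of the cube. Benjamini, Kalai and Schramm [3, Section 3] had proved the proposed bound with the loss of the square root of a logarithm. Eldan [8] proved a bound with the same loss for any self-dual monotone function in place of majority (see also [5]). Kalai, Keller and Mossel [11] observed that small Hamming balls incur this loss. As we recall, the failure of the proposed bound is also noted in [13], and we claim no novelty for the failure itself. Our aims are to find a lossless inequality that does hold, and to measure the failure exactly.

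The first result of this paper is that, for odd $n$ and every monotone $f$, fair or not,

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ \ge\ \mathrm{NS}_{\varepsilon_n}(f). \tag{2}$$

The derivative of $\mathrm{NS}_\delta(f)$ at $\delta=0$ is $s(f)$, so the bound proposed in [1] is the linearization of (2). In fact we prove (2) for *every* exchangeable noise that flips each bit with probability at most $\varepsilon_n$. Thus, among all inequalities of this form, those valid for $f=x_1$ are valid for all monotone $f$. The general theorem covers all thresholds above $n/2$. It yields (1) with its equality cases for every $n$, and its proof does not use the Kruskal-Katona theorem.

The closest earlier inequality that we know is the one by which Chang, Liu and Liu [6] proved Chvátal's conjecture. Applied to majority, it is the case of our theorem in which the noise follows the Fourier spectrum of majority. That particular noise never gives more than $O(\sqrt{s(f)/n})$. Inequality (2) gives $(1-o(1))\varepsilon_n s(f)$ whenever the maximum sensitivity of $f$ is $o(\sqrt n)$.

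The second result concerns the question of [1] as it was posed. Start with $x_1$, and let the majority overrule it on the inputs where it is outvoted most heavily. For every odd $n$, we prove that these functions have the largest average sensitivity among fair monotone functions at the same distance from majority. Finally, let $m(f)=E[s(f,x)^2]/s(f)$. For odd $n\ge3$ and $M\ge1$, we show that the least value of $\mathrm{cor}(f,\mathrm{MAJ}_n)/s(f)$ over fair monotone $f$ with $m(f)\le M$ has order

$$\frac1{\min\{\sqrt n+M,\ \sqrt{n\ln n}\}}.$$

Hence the proposed bound holds on this class if and only if $M=O(\sqrt n)$.

## 2 Noise Sensitivity and Correlation with the Majority Function

Write $\|x\|=\sum_i x_i$, and let $\bar x$ be the complement of $x$. *Level* $k$ is the set of points with $\|x\|=k$, and $\pi_k=2^{-n}\binom nk$ is its measure. The function $T_t$ equals 1 exactly when $\|x\|\ge t$, and $\mathrm{MAJ}_n=T_{\lfloor n/2\rfloor+1}$. An *exchangeable noise* is a random $z\in\{0,1\}^n$, independent of $x$, whose distribution is invariant under permutations of the coordinates.

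For $A\subseteq[n]$ put $\hat f_A=E[(2f(x)-1)(-1)^{\sum_{i\in A}x_i}]$. We use the standard identities $\sum_A\hat f_A^2=1$ and

$$s(f)=\sum_A|A|\hat f_A^2,\qquad E[s(f,x)^2]=\sum_A|A|^2\hat f_A^2,\qquad \mathrm{NS}_\delta(f)=\sum_A\frac{1-(1-2\delta)^{|A|}}2\,\hat f_A^2. \tag{3}$$

**Theorem 1** *Let $t$ be an integer with $n/2<t\le n$, and let $\beta=2E[x_1\mid T_t=1]-1$. For an exchangeable noise $z$, the inequality*

$$\Pr[f(x)\ne f(x\oplus z)]\ \le\ 2\big(E[f\mid T_t=1]-E[f]\big) \tag{4}$$

*holds for all monotone Boolean functions $f$ if and only if $\Pr[z_1=1]\le\beta$.*

For odd $n$ and $T_t=\mathrm{MAJ}_n$, the right side of (4) equals $\mathrm{cor}(f,\mathrm{MAJ}_n)$ and $\beta=\varepsilon_n$. Independent flips then give the following.

**Corollary 2** *For odd $n$, every monotone Boolean function $f$ satisfies $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge\mathrm{NS}_{\varepsilon_n}(f)$.* □

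The function $x_1$ shows that the noise rate cannot be increased. Nor can one trade a smaller rate for a large factor in front. The AND of all variables has correlation $2^{1-n}$ and noise sensitivity $2^{1-n}(1-(1-\delta)^n)$, so the factor is at most $1+o(1)$ whenever $\delta n\to\infty$.

For comparison, here is the specialization of [6, Theorem 1.4] to majority.

**Theorem 3 (Chang, Liu, Liu [6])** *Let $n$ be odd, and let $z$ be the indicator vector of $A$ with probability $(\widehat{\mathrm{MAJ}_n})_A^2$. Then $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge\Pr[f(x)\ne f(x\oplus z)]$ for every monotone Boolean $f$.* □

**Remark:** This noise is exchangeable and has $\Pr[z_1=1]=\varepsilon_n$, so Theorem 1 contains Theorem 3. The lower bound in Theorem 3 equals $\sum_A\hat f_A^2\Pr[\mathrm{MAJ}_n(x)\ne\mathrm{MAJ}_n(x\oplus 1_A)]$. The probability here is $O(\sqrt{|A|/n})$, so the sum is $O(\sqrt{s(f)/n})$.

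To prove Theorem 1 we join $x$ to $x\oplus z$ by a random path and bound the congestion. This is the method of canonical paths (e.g., [7]); paths that descend and then ascend were used to study noise sensitivity in [14]. The difficulty is that (4) can be an equality for $x_1$, and then no capacity may be wasted.

Fix $t$ and an exchangeable noise $z$ with $\Pr[z_1=1]\le\beta$. Put $\alpha=\Pr[T_t=1]\le1/2$. *Layer* $k$ consists of the edges between levels $k-1$ and $k$. Let $p_k$ be the mean of $f$ on level $k$. By monotonicity, $q_k=p_k-p_{k-1}$ is the fraction of the edges of layer $k$ along which $f$ changes. Summation by parts shows that the right side of (4) is $\sum_{k=1}^nc_kq_k$, where

$$c_k=2\big(\Pr[\|x\|\ge k\mid T_t=1]-\Pr[\|x\|\ge k]\big)=\begin{cases}2\Pr[\|x\|<k]&(k\le t),\\[2pt] 2\frac{1-\alpha}{\alpha}\Pr[\|x\|\ge k]&(k\ge t).\end{cases}$$

We call $c_k$ the *capacity* of layer $k$, and set $c_0=c_{n+1}=0$. We have $\sum_kc_k=\beta n$, and

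$$c_k=c_{k-1}+2\pi_{k-1}\quad(1\le k\le t),\qquad c_k\ge c_{k+1}+2\pi_k\quad(t\le k\le n). \tag{5}$$

A *routing* is a random sequence $W$ of integers with steps $\pm1$, jointly distributed with $(x,z)$, such that

- $W$ starts at $\|x\|$;
- $W$ has $\sharp\{i\mid z_i=1,\,x_i=0\}$ upward steps and $\sharp\{i\mid z_i=1,\,x_i=1\}$ downward steps.

Such a sequence stays in $[0,n]$ and ends at $\|x\oplus z\|$. Each of its two ends therefore equals $k$ with probability $\pi_k$. The *load* $\ell_k$ is the expected number of its steps between $k-1$ and $k$. In particular $\ell_0=\ell_{n+1}=0$. Every routing satisfies

$$\sum_k\ell_k=E\|z\|\le\beta n=\sum_kc_k. \tag{6}$$

A mixture of routings is a routing, and its loads are the corresponding averages.

**Lemma 4** *For every routing and every monotone $f$, $\Pr[f(x)\ne f(x\oplus z)]\le\sum_k\ell_kq_k$.*

**PROOF.** Flip the coordinates selected by $z$ one at a time, in an order that makes the level follow $W$. Apply an independent uniformly random permutation of the coordinates to the whole path. By exchangeability, the ends of the new path are distributed as $(x,x\oplus z)$. Given $(x,z,W)$, each step in layer $k$ is a uniformly random edge of that layer. So the expected number of changes of $f$ along the path is $\sum_k\ell_kq_k$. If $f$ differs at the two ends, there is at least one change. □

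It suffices to find a routing with $\ell_k\le c_k$ for all $k$. We first find one in which layer $t$ has room for the net excess on both sides. Write $a_+=\max\{a,0\}$ and

$$D^-=\sum_{k<t}(\ell_k-c_k),\qquad D^+=\sum_{k>t}(\ell_k-c_k).$$

**Lemma 5** *There is a routing such that*

*(a) $\ell_k/c_k$ is nonincreasing for $1\le k\le t$ and nondecreasing for $t\le k\le n$;*

*(b) $\ell_t+(D^-)_++(D^+)_+\le c_t$.*

**PROOF.** First take all upward steps before all downward steps. This routing turns at level $\|x\vee z\|$, so

$$\ell_k=2\big(\Pr[\|x\vee z\|\ge k]-\Pr[\|x\|\ge k]\big).$$

The density of $x\vee z$ with respect to the uniform measure is $g(v)=E\big[2^{\|z\|}\mathbf 1[z\le v]\big]$, which is a nondecreasing function of $\|v\|$. Hence

$$\frac{\ell_k}{c_k}=\begin{cases}1-E[g(x)\mid\|x\|<k]&(k\le t),\\[2pt] \frac\alpha{1-\alpha}\big(E[g(x)\mid\|x\|\ge k]-1\big)&(k\ge t).\end{cases}$$

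This routing satisfies (a) and has $D^-\le0$.

Next take all downward steps first. The turning level is $\|x\wedge\bar z\|$, and $x\wedge\bar z$ has the nonincreasing density $g(\bar v)$. Now

$$\frac{\ell_k}{c_k}=\begin{cases}E[g(\bar x)\mid\|x\|<k]-1&(k\le t),\\[2pt] \frac\alpha{1-\alpha}\big(1-E[g(\bar x)\mid\|x\|\ge k]\big)&(k\ge t).\end{cases}$$

This routing also satisfies (a), and it has $D^+\le0$ because $\alpha\le1/2$.

Every mixture of the two satisfies (a). For a mixture, $\ell_t/c_t$ is the smallest of the ratios, so $\ell_t\le c_t$ by (6). Consequently (b) holds if $D^-,D^+\le0$. It also holds if $D^-,D^+\ge0$, since it is then just (6).

If one of the two routings has $D^-,D^+\le0$, we choose it. Otherwise $D^+-D^-$ is positive for the first and negative for the second. Some mixture then has $D^+=D^-$, and we choose that mixture. □

The next lemma moves the excess of a layer one step toward layer $t$.

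**Lemma 6** *Suppose that a routing has $\ell_k>c_k$.*

*(a) If $k>t$ and $\ell_{k+1}\le c_{k+1}$, there is a routing in which load $\ell_k-c_k$ has moved from layer $k$ to layer $k-1$ and all other loads are unchanged.*

*(b) If $k<t$ and $\ell_{k-1}\le c_{k-1}$, the same holds with layer $k+1$ receiving the load.*

**PROOF.** For (a), replace every occurrence of the consecutive values $(k-1,k,k-1)$ in $W$ by $(k-1,k-2,k-1)$. This only reorders steps, so the result is a routing. Its only effect on the loads is a transfer from layer $k$ to layer $k-1$.

Each step in layer $k$ or $k+1$ touches exactly one visit to level $k$. After the replacement, an interior visit to level $k$ touches at least as many steps in layer $k+1$ as in layer $k$. A visit at an end of $W$ touches at most one step. By (5), the new load of layer $k$ is therefore at most

$$\ell_{k+1}+2\pi_k\le c_{k+1}+2\pi_k\le c_k.$$

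A suitable mixture of the old and new routings has load exactly $c_k$ in layer $k$.

For (b), replace every $(k,k-1,k)$ by $(k,k+1,k)$. Counting visits to level $k-1$ bounds the new load of layer $k$ by $\ell_{k-1}+2\pi_{k-1}\le c_k$. Take a mixture as before. □

**PROOF. (of Theorem 1)** Necessity follows by taking $f=x_1$.

For sufficiency, start from the routing of Lemma 5, and let $\ell_k$ denote its loads. Visit the layers $k=n,n-1,\ldots,t+1$ in turn, applying Lemma 6(a) whenever the current layer exceeds its capacity. The lemma applies because layer $k+1$ is already within capacity. The amount $o_k$ passed on from layer $k$ satisfies

$$o_{n+1}=0,\qquad o_k=(o_{k+1}+\ell_k-c_k)_+.$$

By Lemma 5(a), as $k$ decreases, all positive differences $\ell_k-c_k$ come before all nonpositive ones. Since $(a_++d)_+=(a+d)_+$ for $d\le0$, induction gives $o_k=\big(\sum_{j\ge k}(\ell_j-c_j)\big)_+$. Thus layer $t$ receives $(D^+)_+$.

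Treat the layers $1,2,\ldots,t-1$ in the same way, using Lemma 6(b). Layer $t$ receives a further $(D^-)_+$, and it remains within capacity by Lemma 5(b). All layers are now within capacity, so Lemma 4 gives (4). □

We can now settle the question about equality in (1).

**Corollary 7** *For every $n$, a fair monotone function $f$ satisfies $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge\varepsilon_n$, with equality only if $f$ is a single variable. For $n\ge5$,*

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ge\varepsilon_n\Big(1+(1-2\beta)\sum_{|A|\ge2}\hat f_A^2\Big),$$

*where $\beta=\varepsilon_n\le3/8$ for odd $n$ and $\beta=\varepsilon_n/(1-\varepsilon_n)\le5/11$ for even $n$.*

**PROOF.** For fair $f$ we have $\mathrm{cor}(f,\mathrm{MAJ}_n)=4\alpha(E[f\mid\mathrm{MAJ}_n=1]-1/2)$. In particular $\varepsilon_n=2\alpha\beta$. Here $2\alpha$ is $1$ for odd $n$ and $1-\varepsilon_n$ for even $n$, which gives the stated values of $\beta$.

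Theorem 1 yields $\mathrm{cor}(f,\mathrm{MAJ}_n)\ge2\alpha\,\mathrm{NS}_\beta(f)$. For $n\ge5$, the coefficient of $\hat f_A^2$ in $\mathrm{NS}_\beta(f)$ is $\beta$ when $|A|=1$, and at least $\beta(2-2\beta)$ when $|A|\ge2$. This proves the displayed bound. Equality in (1) then forces $f$ to have degree one, so $f$ is a variable.

Let $n\le4$, and suppose that $f$ is not a variable. If $f$ vanished at a point of level $n-1$, then $f\le x_i$ for some $i$, and fairness would give $f=x_i$. Hence $f=1$ on the top two levels. For $n\le2$ this contradicts fairness. For $n=3,4$ it means that $E[f\mid\mathrm{MAJ}_n=1]=1>E[x_1\mid\mathrm{MAJ}_n=1]$. □

## 3 Trade-off between Average Sensitivity and Distance from Majority

Throughout this section $n=2r+1\ge3$. The following is Problem 9 of [1].

**Problem 8 (Amano, Maruoka [1])** *Does $\mathrm{cor}(f,\mathrm{MAJ}_n)=\Omega(s(f)/\sqrt n)$ hold for all fair monotone $f$?*

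List the points with $x_1=0$ and $\|x\|>r$ as $v_1,\ldots,v_L$, in order of nonincreasing level. For $0\le a\le L$, let $g_a$ agree with $x_1$, except that

$$g_a(v_i)=1,\qquad g_a(\bar v_i)=0\qquad(1\le i\le a).$$

Each $g_a$ is fair. It is also monotone. Indeed, a point strictly above $v_i$ either occurs earlier in the list, or has first bit 1 and level greater than $r$. So $g_a=1$ above $v_i$ for $i\le a$, and dually $g_a=0$ below $\bar v_i$.

Every monotone $f$ satisfies

$$s(f)=E\big[(2f(x)-1)(2\|x\|-n)\big]. \tag{7}$$

Therefore

$$\mathrm{cor}(g_a,\mathrm{MAJ}_n)=\varepsilon_n+\frac{4a}{2^n},\qquad s(g_a)=1+\frac4{2^n}\sum_{i\le a}(2\|v_i\|-n). \tag{8}$$

The sequence runs from $g_0=x_1$ to $g_L=\mathrm{MAJ}_n$. Two fair functions differ at an even number of points. So, by (1), every fair monotone function has the same correlation with majority as exactly one $g_a$.

**Theorem 9** *Let $n\ge3$ be odd, and let $f$ be fair and monotone. If $\mathrm{cor}(f,\mathrm{MAJ}_n)=\mathrm{cor}(g_a,\mathrm{MAJ}_n)$, then $s(f)\le s(g_a)$.*

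We use two standard forms of the Kruskal-Katona theorem. Two families are *cross-intersecting* if every member of one meets every member of the other. In lexicographic order, $S$ precedes $T$ if the least element of their symmetric difference lies in $S$.

**Lemma 10** *(a) (Lovász [12]) Let $l\ge k\ge1$ be integers. The members of a family of at least $\binom lk$ sets of size $k$ contain at least $\binom l{k-1}$ distinct sets of size $k-1$.*

*(b) (Hilton; see [9]) Let $n\ge2j$. If two families of $j$-subsets of $[n]$ are cross-intersecting, then so are the lexicographic initial segments of the same sizes.* □

For $0\le j\le r$, let $a_j$ count the ones of $f$ on level $j$, and let $b_j$ count the zeros of $f$ on level $n-j$. Then $d_j=a_j+b_j$ counts the disagreements with majority on these two levels. Passing to the dual $f^*(x)=1-f(\bar x)$ exchanges $a_j$ and $b_j$. Since $p_j\le p_{n-j}$, we have $d_j\le\binom nj$.

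Put $B_j=\binom{n-2}{j-2}$, with $B_j=0$ for $j<2$. This sequence is nondecreasing up to $B_{r+1}=B_{r+2}$, and

$$\binom{n-1}{j-1}=B_j+B_{j+1},\qquad\binom nj-2\binom{n-1}{j-1}=B_{j+2}-B_j. \tag{9}$$

**Lemma 11** *Let $f$ be fair and monotone. Either $d_j\le2\binom{n-1}{j-1}$ for all $j\le r$, or, after possibly replacing $f$ by $f^*$, we have $a_j\le B_j$ for all $j\le r$.*

**PROOF.** Suppose that $d_j>2\binom{n-1}{j-1}$. We have $d_0=0$. By fairness, $d_1=0$ unless $f$ is a variable, in which case $d_1=2$. Thus $j\ge2$. By duality, assume that $a_j\le b_j$, so that $b_j>\binom{n-1}{j-1}$.

We claim that $a_j<B_j$. The argument is of the kind used for size-sensitive bounds on cross-intersecting families [9]. By monotonicity, the supports of the ones on level $j$ and the complements of the supports of the zeros on level $n-j$ form two cross-intersecting families. By Lemma 10(b), the initial segments $\mathcal A$ and $\mathcal B$ of sizes $a_j$ and $b_j$ are cross-intersecting too.

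The family $\mathcal B$ includes every $j$-set containing 1, so every member of $\mathcal A$ contains 1. If $a_j\ge B_j$, then $\mathcal A$ includes every $j$-set containing $\{1,2\}$, so every member of $\mathcal B$ meets $\{1,2\}$. In that case consider

$$\mathcal A'=\{S\setminus\{1\}\mid S\in\mathcal A,\ 2\notin S\},\qquad\mathcal B'=\{S\setminus\{2\}\mid S\in\mathcal B,\ 1\notin S\}.$$

These are cross-intersecting families of $(j-1)$-subsets of $\{3,\ldots,n\}$. The bipartite disjointness graph on two copies of these subsets is regular of positive degree, so it has a perfect matching. Hence $\sharp\mathcal A'+\sharp\mathcal B'\le\binom{n-2}{j-1}=B_{j+1}$. This gives

$$d_j\le B_j+\binom{n-1}{j-1}+B_{j+1}=2\binom{n-1}{j-1},$$

a contradiction. The claim follows.

By the claim and (9), the number of ones on level $n-j$ is

$$\binom nj-d_j+a_j<B_{j+2}=B_{n-j}.$$

Apply Lemma 10(a) to complements of supports, with $l=n-2$. It shows that, for $2\le k<n$, at least $B_k$ ones on level $k$ force at least $B_{k+1}$ ones on level $k+1$. Hence $a_k<B_k$ for all $2\le k\le r$. In particular $a_2=0$, and so $a_1=a_0=0$. □

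**PROOF. (of Theorem 9)** Let $d_j^*$ be the disagreement counts of $g_a$. There is an index $J\in\{0,\ldots,r\}$ such that $d_j^*=0$ for $j<J$ and $d_j^*=2\binom{n-1}{j-1}$ for $j>J$. The hypothesis says that $\sum_jd_j=\sum_jd_j^*$. By (7),

$$s(f)-s(g_a)=-2^{1-n}\sum_j(n-2j)(d_j-d_j^*)=2^{2-n}\sum_j(j-J)(d_j-d_j^*).$$

So we must prove that

$$\sum_{j>J}(j-J)(d_j-d_j^*)\ \le\ \sum_{j<J}(J-j)d_j. \tag{10}$$

In the first case of Lemma 11 the left side is nonpositive. Assume therefore that $a_j\le B_j$ for all $j\le r$. Put $h=r-J$. Inequality (10) follows by summation once we show that

$$\sum_{j=J+i}^r(d_j-d_j^*)\ \le\ \sum_{j\le J-i}a_j\qquad(1\le i\le h). \tag{11}$$

By $d_j\le\binom nj$ and (9), the left side of (11) is at most $2B_{r+1}-B_{J+i}-B_{J+i+1}$. By fairness,

$$\sum_{j\le r}a_j=\frac12\sum_jd_j^*\ \ge\ \sum_{j=J+1}^r(B_j+B_{j+1}). \tag{12}$$

Subtract from (12) the terms $a_j\le B_j$ with $j>J-i$. This shows that the right side of (11) is at least $\sum_{j=J+2}^{r+1}B_j-iB_J$. It remains to check that

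$$\sum_{j=J+2}^rB_j+B_{J+i}+B_{J+i+1}\ \ge\ B_{r+1}+iB_J. \tag{13}$$

If $i=h$, the last term on the left is $B_{r+1}$, and each of the other $h$ terms is at least $B_J$. So (13) holds.

If $i<h$, then $h\ge2$. The left side of (13) is at least

$$\sum_{j=J+1}^rB_j+B_J\ \ge\ B_r+B_{r-1}+(h-1)B_J.$$

It thus suffices to show that $B_r+B_{r-1}\ge B_{r+1}$. We have

$$\frac{B_r+B_{r-1}}{B_{r+1}}=\frac{2r(r-1)}{(r+1)(r+2)},$$

which is at least 1 for $r\ge6$. The case $r\le5$ cannot occur. Indeed, (12) together with $a_j\le B_j$ and $h\ge2$ gives $B_r+B_{r+1}\le\sum_{j\le r-2}B_j$. For $r\le5$ this sum has at most two nonzero terms, so it is at most $2B_r<B_r+B_{r+1}$. □

**Corollary 12** *As $n\to\infty$ through odd integers, the minimum of $\mathrm{cor}(f,\mathrm{MAJ}_n)/s(f)$ over fair monotone $f$ is $(1+o(1))/\sqrt{n\ln n}$. It is attained by some $g_a$.*

**PROOF.** The last statement follows from Theorem 9. The lower bound is the estimate of [3] with an explicit constant. Put $\rho=\mathrm{cor}(f,\mathrm{MAJ}_n)$, $Z=2\|x\|-n$ and $w_j=2^{1-n}\big(\binom nj-d_j\big)$. Then

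$$0\le w_j\le\Pr[|Z|=n-2j],\qquad\sum_jw_j=\rho,\qquad\sum_j(n-2j)w_j=s(f).$$

For $\lambda>0$, Jensen's inequality gives $\rho e^{\lambda s(f)/\rho}\le E[e^{\lambda|Z|}]\le2e^{\lambda^2n/2}$. Take $\lambda=s(f)/(\rho n)$ and use $\rho\ge\varepsilon_n$ to obtain

$$s(f)\le\rho\sqrt{2n\ln(2/\rho)}\le(1+o(1))\,\rho\sqrt{n\ln n}. \tag{14}$$

For the upper bound, fix $0<\theta<1$. Let $a$ be the number of $i$ with $2\|v_i\|-n\ge\theta\sqrt{n\ln n}$. The usual binomial tail estimate gives $a/2^n=n^{-\theta^2/2+o(1)}$, so $\varepsilon_n=o(a/2^n)$. By (8), the ratio for $g_a$ is at most $(1+o(1))/(\theta\sqrt{n\ln n})$. Now let $\theta\to1$. □

The functions in this proof have a few inputs with sensitivity of order $n$. Our last theorem shows how much of this irregularity is needed to violate the bound in Problem 8. Recall that $m(f)=E[s(f,x)^2]/s(f)$. It is at most the maximum sensitivity of $f$ and, by (3), at most the degree of $f$.

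**Theorem 13** *Let $n\ge3$ be odd. Every nonconstant monotone $f$ satisfies*

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ \ge\ \frac{\varepsilon_n\,s(f)}{1+2\varepsilon_n\,m(f)}. \tag{15}$$

*For every $M\ge1$, the minimum of $\mathrm{cor}(f,\mathrm{MAJ}_n)/s(f)$ over fair monotone $f$ with $m(f)\le M$ is*

$$\Theta\left(\frac1{\min\{\sqrt n+M,\ \sqrt{n\ln n}\}}\right),$$

*with absolute implied constants.*

The examples use a sparse version of Talagrand's random DNF [15].

**Lemma 14** *There is an absolute constant $C$ with the following property. For all sufficiently large $n=2r+1$ and every integer $w$ with $\sqrt n\le w\le\frac12\sqrt{r\ln n}$, some fair monotone $f$ has $m(f)\le Cw$ and $\mathrm{cor}(f,\mathrm{MAJ}_n)\le Cs(f)/w$.*

**PROOF.** Put $\eta=n^{-1/2}$. Form a monotone DNF $u$ on $r$ variables by including each term of width $w$ independently with probability $\theta=\eta2^w/\binom rw$. For a point $y$ on level $k$, the expected number of satisfied terms is $\lambda_k=\theta\binom kw$. For uniform $y$ we have $E[\lambda_{\|y\|}]=\eta$. Let

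$$\mu=\Pr_y[u(y)=1],\qquad Q=E_y[s(u,y)^2].$$

Then $E_u[\mu]\le\eta$.

We first bound $s(u)$ from below. If $k\le(r+w)/2$, then

$$\lambda_k\le\eta(2k/r)^w\le\eta e^{w^2/r}\le n^{-1/4}\le1/2.$$

A point on such a level satisfies exactly one term with probability at least $\lambda_k(1-\lambda_k)\ge\lambda_k/2$, and it then has sensitivity $w$. Weighting $y$ by $\lambda_{\|y\|}/\eta$ gives its level the distribution $w+\mathrm{Bin}(r-w,1/2)$. This is at most $(r+w)/2$ with probability at least $1/2$. Hence $E_u[s(u)]\ge w\eta/4$.

Next we bound $Q$. Points with $u(y)=1$ have sensitivity at most $w$, so they contribute at most $w^2\eta$ to $E_u[Q]$. Levels below $r/3$ contribute at most $r^2e^{-r/18}\le w^2\eta$.

Fix $y$ on a level $k\ge r/3$, and condition on $u(y)=0$. A zero coordinate of $y$ is sensitive exactly when $u$ has a term consisting of that coordinate and $w-1$ ones of $y$. These events involve disjoint sets of terms, none of which is affected by the conditioning. So $s(u,y)$ is a sum of independent indicators with mean at most

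$$(r-k)\,\theta\binom k{w-1}=\lambda_k\,w\,\frac{r-k}{k-w+1}\le3w\lambda_k.$$

Since $\Pr_u[u(y)=0]\le e^{-\lambda_k}$, we obtain

$$E_u\big[s(u,y)^2\,\mathbf 1[u(y)=0]\big]\le e^{-\lambda_k}(3w\lambda_k+9w^2\lambda_k^2)\le12w^2\lambda_k.$$

Altogether $E_u[Q]\le14w^2\eta$. It follows that $s(u)-w\eta/16-w\mu/16-Q/(224w)$ has positive expectation. Fix a $u$ for which it is positive. Then

$$\eta\le16s(u)/w,\qquad\mu\le16s(u)/w,\qquad Q\le224\,w\,s(u).$$

For disjoint blocks $y,y'$ of $r$ variables, define

$$f(x_1,y,y')=\mathrm{MAJ}_3\big(x_1,\ u(y),\ u^*(y')\big).$$

This function is monotone, and its mean is $(E[u]+E[u^*])/2=1/2$. Each of the last two arguments is pivotal with probability $1/2$, independently of its own block. Thus $s(f)\ge s(u)$.

The sensitivity of $f$ at a point is at most $1+s(u,y)+s(u^*,y')$, so its second moment is at most $3+6Q$. Fairness gives $s(f)\ge1$, and hence $m(f)=O(w)$.

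Finally, $\Pr[f\ne x_1]=\mu(1-\mu)$, and $\varepsilon_n\le\eta$ by Parseval's identity for majority. Therefore

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\le\eta+2\mu\le48s(f)/w.\qquad\square$$

**PROOF. (of Theorem 13)** Write $\varepsilon=\varepsilon_n\le1/2$. For $k\ge0$,

$$1-(1-2\varepsilon)^k\ge1-e^{-2\varepsilon k}\ge\frac{2\varepsilon k}{1+2\varepsilon k}.$$

Corollary 2 and (3) give

$$\mathrm{cor}(f,\mathrm{MAJ}_n)\ \ge\ \varepsilon s(f)\sum_A\frac{|A|\hat f_A^2}{s(f)}\cdot\frac1{1+2\varepsilon|A|}.$$

The weights $|A|\hat f_A^2/s(f)$ form a probability distribution under which $|A|$ has mean $m(f)$. Jensen's inequality yields (15). The lower bound on the minimum follows from (14) and (15).

For the upper bound, the function $x_1$, which has $m(x_1)=1$, suffices when $n$ is bounded or $M<2C\sqrt n$. Otherwise apply Lemma 14 with $w=\lfloor\min\{M/C,\ \frac12\sqrt{r\ln n}\}\rfloor$. □

**Remark:** For odd $n$, Corollary 2 also gives a short proof of the bound of O'Donnell and Wimmer [13] for fair targets, which was the purpose of Problem 8. Suppose that every influence of a fair monotone $f$ is at most $n^{-c}$, for a constant $c>0$. If $s(f)>n^{c/6}$, then (14) gives correlation $\Omega(\log n/\sqrt n)$. Otherwise the hypercontractive estimate of [10], in the form of [1, Eq. (8)] with $\delta=1/2$, gives

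$$\sum_A|A|2^{-|A|}\hat f_A^2\le n^{-c/3}s(f)\le n^{-c/6}.$$

All but $n^{-c/12}$ of the Fourier weight then lies above degree $(c/12)\log_2n$, and so $\mathrm{NS}_{\varepsilon_n}(f)=\Omega(\log n/\sqrt n)$.

## 4 Concluding Remarks

Theorem 3 holds for every self-dual monotone function in place of majority [6]. Corollary 2 does not extend in this way, even to functions with a transitive symmetry group. Let $h$ be the majority of three disjoint majorities of three variables, and let $f$ be the AND of one of the three blocks. Every variable has correlation $1/4$ with $h$, but

$$\mathrm{cor}(f,h)=\frac{32}{256}<\frac{37}{256}=\mathrm{NS}_{1/4}(f).$$

It would be interesting to characterize the hypotheses for which the analogue of (2) holds.

The extremal functions of Theorem 9 that are far from majority all have one dominant variable. We leave open the exact trade-off under an additional upper bound on the individual influences.
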